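# Exact Test Sequencing: A Faster Randomized Word RAM Algorithm and a Tight Bound for Monotone Decision Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A doctor may order any of $n$ costly tests, one at a time, before committing to a treatment. If each test has $c$ possible results, there are $(c+1)^n$ states of information. Liu and Shachter (2015) found an optimal policy with a decision circuit of size $O(n(c+1)^{n-1})$ and argued that no method that examines every state can do better. We give a faster randomized algorithm. On a word RAM with word length $n\le w\le n^{O(1)}$, and for fixed-point inputs of $O(w)$ bits, it finds the exact value and an optimal action in every state in expected time $\sqrt n\,(c+1)^n\log^{O(1)}n$, with error probability at most $2^{-n}$. If $w\ge n^2$, the factor $\sqrt n$ disappears. We also prove that every monotone decision circuit needs $\Omega(n(c+1)^{n-1})$ comparisons, even if its arithmetic is free and it only has to return the optimal expected value. This bound makes no assumption about which states the circuit examines. Throughout, the numbers of results, disorders and treatments are constants.

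## 1 INTRODUCTION

A patient has an unknown disorder, and $n$ tests can be bought to learn about it. Each result changes what the remaining tests are worth, so the doctor needs a policy that says what to do after every possible set of observations. In the general test sequencing problem the results may depend on one another arbitrarily. We ask how much computation an exactly optimal policy requires.

Liu and Shachter (2015) compared several formulations of this problem. Their best is a decision circuit (Bhattacharjya and Shachter, 2007) of size $O(n(c+1)^{n-1})$, where $c$ is the number of results of a test. It evaluates each remaining test once in each state of information. Similar recursions appear in sequential exploration (Bickel and Smith, 2006) and in computing optimal decision trees from truth tables (Guijarro et al., 1999; Aaronson, 2003). We know of no faster exact classical algorithm for the general problem. The recent sub-$3^n$ algorithm of Stoian (2026) treats min-sum subset convolution, which is a different recursion.

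The main theorem of Liu and Shachter (their Theorem 6) states that their bound is optimal among algorithms that examine the entire policy space. Its proof charges one step for each pair of a state and a remaining test. We improve on this in two ways. First, a randomized word RAM with fixed-point inputs need not pay that charge. It can fill in the whole policy table faster by a factor of $\sqrt n$, and by a factor of $n$ when words have at least $n^2$ bits, up to powers of $\log n$ (Theorem 1). Second, every monotone decision circuit must pay it, up to a constant factor, whether or not it examines the policy space (Theorem 2). Monotone means that each operation is nondecreasing in the quantities that have already been optimized.

The algorithm uses several known ideas. A sum can be compared with a threshold by binary search on prefixes modulo a random prime (Nisan, 1993; Viola, 2015). Short fingerprints can be packed into words, as Baran et al. (2008) did for 3SUM. The difficulty here is that exponentially many comparisons must all be right, and fingerprints long enough for a union bound save nothing when $w=\Theta(n)$. We therefore check comparisons in large groups, in the spirit of amortized equality testing (Feder et al., 1995). The checks form a product code (Elias, 1954), and we compute them by bucketing, as in the mailman algorithm (Liberty and Zucker, 2009).

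The lower bound belongs to the study of dynamic programs as $(\max,+)$ circuits (Jerrum and Snir, 1982; Jukna, 2015). The closest model is that of Hertrich and Stargalla (2026), who allow multiplication by positive constants and prove exponential bounds for matchings and directed spanning trees by a decomposition argument. We need a count that is accurate to a constant factor, and we obtain it by charging policies to individual arcs. This is related to Bondarenko's use of pairwise adjacent vertices of a polytope (see Maksimenko, 2014). One step adapts the rigidity of triangles under Minkowski decomposition (Shephard, 1963).

Section 2 defines the problem. Section 3 develops the algorithm, and Section 4 proves the lower bound and compares the results. Section 5 discusses what remains open.

## 2 NOTATION AND FRAMEWORK

There are $a$ treatments, a disorder $D$ with $b$ possible values, and $n$ tests with results in $[c]=\{0,\dots,c-1\}$. An instance consists of the prior $\Pr\{D\}$, the joint likelihood $\Pr\{\mathbf R\mid D\}$ of the result vector, the values $v(d,t)$ of treatment $t$ under disorder $d$, and the test costs $C_i\ge0$. The goal is to maximize the expected value of the treatment minus the cost of the tests ordered. We treat $a,b,c\ge2$ as constants. The notation $\tilde O$ hides powers of $\log n$ only.

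A *state* is a word $s\in([c]\cup\{*\})^n$. Test $i$ is *free* in $s$ if $s_i=*$, and *observed* otherwise. We identify $s$ with the set of result vectors consistent with it, and write $\dim s$ for the number of free tests. Observing result $r$ of a free test $i$ leads to the *child* $s^{i,r}$.

Let $P(s,d)=\Pr\{\mathbf R\in s,D=d\}$, and let $C(s)$ be the total cost of the observed tests. The optimal net values, weighted by the probabilities of the states, satisfy

$$
\begin{aligned}
S_t(s)&=\sum_d P(s,d)\,\bigl(v(d,t)-C(s)\bigr),\qquad Q_i(s)=\sum_{r\in[c]}U(s^{i,r}),\\
U(s)&=\max\Bigl\{\max_t S_t(s),\ \max_{i\text{ free}}Q_i(s)\Bigr\}.
\end{aligned}\tag{1}
$$

The optimal expected value is $U(*,\dots,*)$. All the $S_t(s)$ can be computed in $O((c+1)^n)$ operations, since $P(s,d)$ is a sum over the children for any one free test. The dominant cost comes from the $n(c+1)^{n-1}$ numbers $Q_i(s)$. Table 1 collects the notation.

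| Symbol | Definition |
|---|---|
| $a,b,c$ | numbers of treatments, disorders, and results per test |
| $n$ | number of tests |
| $s^{i,r}$ | state reached from $s$ when test $i$ has result $r$ |
| $S_t(s)$ | weighted value of choosing treatment $t$ in $s$ |
| $Q_i(s)$ | weighted value of ordering test $i$ in $s$ |
| $U(s)$ | optimal weighted value of $s$ |
| $w$ | word length |

Table 1: **Notation**

## 3 WORD RAM SOLUTION

In this section we solve (1) without forming most of the numbers $Q_i(s)$. The machine has $w$-bit words, where $n\le w\le n^{O(1)}$. Integer arithmetic, shifts, bitwise operations, memory access and drawing a random word take constant time. We may assume that $w$ is a power of two and that $n$ is large.

The input is *fixed-point*: its numbers are fractions with a common denominator, and the numerators and denominator have $O(w)$ bits. After clearing denominators and adding a constant to $v$, every quantity in (1) is an integer in $[0,2^W)$, where $W=\Theta(w)$. Both changes can be undone in constant time per state.

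### 3.1 BATCHES OF STATES

We process the states in *levels* of increasing dimension. Let $B$ be a power of two with $w\le B\le2^{o(n)}$, to be chosen later. Let $k$ be the least integer with $(c+1)^k\ge n(k+1)B$, so that $k=O(\log B)$. Call the first $k$ tests *head* tests and the others *tail* tests.

Group the $(c+1)^k$ patterns on the head tests by their number of stars, and cut each group into lists of exactly $B$ patterns. Fewer than $(k+1)B$ patterns are left over, which is at most a $1/n$ fraction. We evaluate (1) directly in the states with a leftover pattern. In every other state we evaluate the treatments and the head tests directly. This work takes time

$$O\bigl((c+1)^n\log B\bigr).\tag{2}$$

A *batch* is the sequence of $B$ states formed from one list and one pattern on the tail tests. Its positions are called *lanes*. Its states have the same dimension and the same free tail tests. For a free tail test $i$ and a result $r$, their children again form a batch, in the same lane order. Each batch has at most $n$ parent batches, one for each observed tail test.

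We often store a batch's data in *sliced* form, where a word holds the same bit from $w$ different lanes. A Boolean circuit with $G$ gates can then be applied to every lane in amortized time $O(G/w)$ per lane. A $w\times w$ bit matrix can be transposed in $O(w\log w)$ time by recursively exchanging blocks. Hence converting $\tilde O(w)$ bits per lane to or from sliced form costs $\tilde O(1)$ per lane.

We use two standard families of Boolean circuits, both constructible in polynomial time. Sorting $M$ records of $L$ bits takes $O(ML\log^2M)$ gates (Batcher, 1968). Division with remainder of $L$-bit integers takes $L\log^{O(1)}L$ gates (Reif and Tate, 1990).

### 3.2 SCREENING WITH FINGERPRINTS

A *screening pass* receives a threshold $\theta(s)\in[0,2^W)$ for every batched state $s$ of one level. It must decide, for each free tail test $i$, whether $Q_i(s)>\theta(s)$. We measure its time per state of that level and the level below.

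Fix $2\le m\le n$, and write numbers with $m$ digits in base $\beta=2^{\lceil W/m\rceil}$. Let $u[h]$ be digit $h$ of $u$, counting from the least significant digit $u[0]$. For a pair $(s,i)$ and $0\le h\le m$, define

$$Z_h=\sum_{r\in[c]}\bigl\lfloor U(s^{i,r})/\beta^h\bigr\rfloor-\bigl\lfloor\theta(s)/\beta^h\bigr\rfloor .$$

Then $Z_0=Q_i(s)-\theta(s)$ and $Z_m=0$. Since $-1<Z_0/\beta^h-Z_h<c$, the numbers $Z_h$ and $Z_0$ have the same sign whenever $|Z_h|\ge c$. Also,

$$Z_{h-1}=\beta Z_h+\sum_r U(s^{i,r})[h-1]-\theta(s)[h-1].\tag{3}$$

At the start of the pass, give each lane $j$ a uniformly random $L$-bit prime $p_j$, where $\log_2 n\le L=O(n)$. The same $p_j$ serves lane $j$ of every batch. For each pair $(s,i)$ in that lane, run the following binary search.

Start with the interval $[0,m]$ and $\gamma=0$. Let $h$ be the midpoint, rounded down. If $Z_h\equiv\gamma'\pmod{p_j}$ for an integer $\gamma'$ with $|\gamma'|<c$, make $h$ the upper endpoint and set $\gamma=\gamma'$. Otherwise make $h$ the lower endpoint. Repeat until the interval has the form $[h-1,h]$.

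At the end, either $h-1=0$ or $|Z_{h-1}|\ge c$, whatever the prime. Thus $Z_{h-1}$ has the sign of $Z_0$. The search records the *claim* $Z_h=\gamma$ and takes its answer from (3), with $\gamma$ in place of $Z_h$. If the claim is true, the answer is correct.

**Proposition 1.** *Given the primes, all claims and answers of a pass can be computed in time $\tilde O(nL/w+n/m)$ per state. A given lane of a given batch makes some false claim with probability at most $\delta=O(n^2wL\,2^{-L})$. This event depends only on that lane's prime.*

*Proof.* We run all the searches in lockstep, in sliced form, and count gates per lane. For each threshold and each value in the level below, call it $u$, tabulate $\lfloor u/\beta^h\rfloor\bmod p_j$ for all $h$. By Horner's rule this takes $\tilde O(mL+W)$ gates. One table serves all the parents of a state, because they use the same prime.

In each of the $\lceil\log_2m\rceil$ rounds, a table receives at most $n$ requests. Sort its entries together with the requests by index, with each entry just before the requests for it. Copy the entries forward along the sorted list, and sort the requests back to their original order. This takes $\tilde O(nL)$ gates. The digits in (3) are fetched in the same way with $\tilde O(nW/m)$ gates.

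Each search uses $\tilde O(L+W/m)$ further gates and exchanges that many bits with its children. The lanes of parent and child batches are aligned, so an exchange only copies slices. The total is $\tilde O(nL+nW/m)$ gates and copied bits per lane. Dividing by $w$ and adding the conversions gives the time bound.

A false claim requires $p_j$ to divide a nonzero integer $Z_h-\gamma$. A lane has $O(n^2)$ such integers, each with $O(w)$ prime factors, and there are $\Omega(2^L/L)$ primes of $L$ bits. □

### 3.3 CHECKING THE CLAIMS

When $L=o(n)$, we must expect some claims to be false. To detect them, choose the parameters

$$m=\lceil\sqrt n\rceil,\qquad J=\lceil\log_2n\rceil,\qquad \kappa=\lceil\log_2(2cm)\rceil .$$

A claim $(h,\gamma)$ fits in $\kappa$ bits. Let $g$ be the least power of two with $g\ge m^22^{\kappa m}$, and put $B=g^J$. Then $\log g=O(\sqrt n\log n)$ and $\log B=O(\sqrt n\log^2n)$.

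Identify the lanes with $[g]^J$. A *line* is a set of $g$ lanes that agree in all coordinates but one, so each lane is on $J$ lines. For a batch and a free tail test $i$, let $\varepsilon_j=Z_h-\gamma$ be the error of the claim in lane $j$. The *line sums* are the integers $\sum_{j\in\Lambda}\varepsilon_j$, one for each line $\Lambda$.

**Proposition 2.** *All line sums, for all batches of the level and all free tail tests, can be computed exactly in time $\tilde O(\sqrt n)$ per state.*

*Proof.* Copy each claim to the $c$ child batches involved, and convert the claims out of sliced form. A lane holds $O(n\log n)$ bits of claims, so this costs $\tilde O(1)$ per state. Every batch of the two levels now has one number $u_j$ per lane, either a threshold or a value. It also has one claim $(h_{j,i},\gamma_{j,i})$ per lane and tail test, where we insert dummy claims for tests that do not apply. For each batch, line and test we will compute

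$$\sum_{j\in\Lambda}\bigl\lfloor u_j/\beta^{h_{j,i}}\bigr\rfloor\qquad\text{and}\qquad\sum_{j\in\Lambda}\gamma_{j,i}.\tag{4}$$

Each line sum is a signed sum of $c+2$ of these numbers. Assembling them costs $O(nJB/g)=O(B)$ per batch.

First *spread* each $u_j$: give each digit its own field with $\log_2g+1$ spare bits, and append a similar field holding the number 1. The result has $O(w+m\log g)=O(w\log n)$ bits and takes $\tilde O(m)$ time to form. Up to $g$ spread numbers can be added without a carry between fields.

Divide the tail tests into at most $m$ bundles of at most $m$ tests. Fix a line and a bundle. The *key* of a lane is the string of its claims for that bundle, which has at most $\kappa m$ bits. Keep one bucket for each possible key, and add each lane's spread number to the bucket of its key. This takes $\tilde O(g)$ time.

Each bucket now holds the number of its lanes and the sums $Y_0,\dots,Y_{m-1}$ of their digits. For a test in the bundle, all these lanes make the same claim $(h,\gamma)$. They contribute $\sum_{h'\ge h}Y_{h'}\beta^{h'-h}$ to the first sum in (4), and $\gamma$ times their number to the second. All these integers have $O(w)$ bits. Processing every bucket and every test in the bundle therefore takes $O(m^22^{\kappa m})=O(g)$ time.

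A batch has $JB/g$ lines and at most $m$ bundles, so its total time is $\tilde O(mB)$. □

If some line sum for a batch and a test is nonzero, we evaluate that test directly in every lane of the batch. Otherwise we accept the answers.

**Proposition 3.** *With $\log B=\tilde O(\sqrt n)$, a screening pass can be performed in expected time $\tilde O(\sqrt n)$ per state. If $w\ge n^2$, it can be performed with $B=w$ in time $\tilde O(1)$ per state. In both cases the setup takes expected time $2^{o(n)}$, and all answers are correct with probability at least $1-4^{-n}$.*

*Proof.* Use the parameters above, and take $L=\log_2B+O(\log n)$ large enough that $\delta\le1/(nB)$. List the $L$-bit primes by a sieve in time $2^{o(n)}$, and draw the $p_j$ independently. Since $w\ge n$, Propositions 1 and 2 cost $\tilde O(\sqrt n)$ per state. A batch contains a false claim with probability at most $1/n$, and its direct evaluations cost $O(nB)$ at worst. Their expected cost is thus $O(1)$ per state.

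A nonzero array on $[g]^J$ whose line sums all vanish has at least $2^J$ nonzero entries. Indeed, the line through a nonzero entry in the last direction contains another nonzero entry. Hence two of the slices obtained by fixing the last coordinate are nonzero, and induction applies to each.

A wrong answer can therefore be accepted only if at least $2^J\ge n$ lanes of one batch make false claims. By independence, this has probability at most $(B\delta)^n\le n^{-n}$ for each batch. Summing over the batches gives at most $(c+1)^nn^{-n}\le4^{-n}$.

If $w\ge n^2$, take instead $m=n$, $B=w$, and $L=\Theta(n)$ large enough that $\delta\le(4c+4)^{-n}$. Use one random prime for all lanes, found in expected polynomial time by rejection sampling, and omit the checks. Proposition 1 gives time $\tilde O(1)$ per state, and a union bound over the states gives the error bound. □

### 3.4 THE COMPLEXITY OF THE WORD RAM SOLUTION

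It remains to find maxima by screening, which we do with random pivots. In each batched state of the current level, start with $\theta(s)$ equal to the best value of a treatment or head test. Then repeat the following step $J=\lceil\log_2n\rceil$ times. Run a screening pass with fresh primes. In each state where some tests are reported to exceed the threshold, pick one of them uniformly at random, evaluate it directly, and update the threshold and the best action. The reported tests form an $n$-bit mask, so the choice takes expected time $\tilde O(1)$. Finally, screen once more and evaluate all the reported tests directly.

If every pass is correct, this computes $U(s)$ and an optimal action. With error-free screening, each step at least halves the expected number of tests above the threshold. At most $n2^{-J}\le1$ of them then remain per state in expectation.

There are at most $(n+1)(J+1)$ passes in all. The run therefore differs from one with error-free screening with probability at most $(n+1)(J+1)4^{-n}\le2^{-n}$. Even then the final evaluations cost only $O(n)$ per state, which adds a negligible amount to the expected time. Each level takes part in $O(\log n)$ passes. Combining Proposition 3 with (2) proves our first theorem.

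**Theorem 1.** *Fix $a,b,c\ge2$. On a randomized word RAM with $n\le w\le n^{O(1)}$ and fixed-point inputs of $O(w)$ bits, the exact value and an optimal action in every state of the general test sequencing problem can be computed in expected time*

$$\sqrt n\,(c+1)^n\log^{O(1)}n .$$

*The entire output is correct with probability at least $1-2^{-n}$. If $w\ge n^2$, the expected time is $(c+1)^n\log^{O(1)}n$.*

Both bounds are $o(n(c+1)^{n-1})$, so the lower bound of Liu and Shachter does not extend to this model. The second bound is within a power of $\log n$ of the time needed to write one word per state.

## 4 DECISION CIRCUIT SOLUTIONS

In this section we show that no rearrangement of a monotone decision circuit can save more than a constant factor.

### 4.1 MONOTONE DECISION CIRCUITS

We consider acyclic circuits whose leaves are real constants or the assessed probabilities, values and costs. An internal node is either a *max node*, which returns the maximum of its inputs, or an *arithmetic node*, which applies a fixed function to its inputs. A node is *passive* if it is not a max node and does not depend on one.

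The circuit is a *monotone decision circuit* for the problem if the following hold on every instance with positive probabilities and nonnegative costs.

1. The function at each arithmetic node is differentiable at the arguments it receives. Its partial derivatives with respect to inputs that are not passive are nonnegative there.
2. The output is the optimal expected value.

This allows arbitrary differentiable preprocessing, including subtraction and Bayes' rule. It also allows optimized values to be added, and to be multiplied or divided by probabilities. It does not allow subtracting an optimized value or branching on the outcome of a comparison. For circuits of sums, products and maxima, it suffices to check the conditions for positive costs, by continuity.

Recursion (1) is such a circuit, with $n(c+1)^{n-1}+a(c+1)^n$ arcs into max nodes. The circuit of Liu and Shachter also qualifies, once each of its branching sums is written as the addition of the passive term $-C_i\Pr\{\mathbf R\in s\}$.

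We first pass to a simpler model. In a *convex circuit* with real input vector $q$, each node is either a maximum of earlier nodes or a *sum node*. A sum node is an affine function of $q$ plus a positive combination, possibly empty, of earlier nodes. Every node computes a convex function of $q$.

Put $N=n-c-4$ and assume $N\ge3$. Divide the tests into $N$ *core* tests with results $x\in[c]^N$, one *switch* test with result $y\in[c]$, and $c+3$ *confirmatory* tests. The confirmatory tests have the labels $\alpha_0,\alpha_1,\omega,0,\dots,c-1$. Let $q$ have one real coordinate $q_z(x,y)$ for each label $z$ and each $(x,y)$.

A *tree* $\pi$ adaptively orders core tests and the switch, and ends each path with a label $z$. For uniform $(x,y)$, define

$$\Phi_\pi(q)=\mathrm E\bigl[N-(\text{number of tests ordered by }\pi)-q_z(x,y)\bigr],\qquad F(q)=\max_\pi\Phi_\pi(q).\tag{5}$$

**Proposition 4.** *A monotone decision circuit yields a convex circuit for $F$ with no more arcs into max nodes.*

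*Proof.* We describe instances with $a=b=2$. Larger $a$ and $b$ are obtained by duplicating a treatment and splitting a disorder into identical copies.

Fix $q$, and let $\eta\ge0$ satisfy $\eta\|q\|_\infty\le1/16$. Let $D\in\{0,1\}$, $x$ and $y$ be independent and uniform. Given these, each confirmatory test $z$ independently indicates the wrong disorder with probability $1/8+\eta q_z(x,y)$, and the right one otherwise. It reports indication 0 as result 0, and indication 1 as a uniformly random nonzero result. A treatment has value 1 if it equals $D$, and 0 otherwise. Confirmatory tests cost $1/4$, and the other tests cost $\eta$.

After one confirmatory test, its indication is right with probability at least $13/16$, whatever is known about $(x,y)$. A second confirmatory test would leave a net value of at most $3/4$, and the other tests cannot change the best treatment. It is therefore optimal to stop. Before any confirmatory test, stopping gives $1/2$, which is less than $13/16-1/4$. Hence some optimal policy is a tree followed by exactly one confirmatory test, and the optimal value is

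$$\tfrac58+\eta\,(F(q)-N).$$

Now take the right derivative of every node at $\eta=0$. The instance at $\eta=0$ does not depend on $q$. The derivatives of the leaves, and hence of all passive nodes, are affine in $q$. By the chain rule and condition 1, each arithmetic node becomes a sum node. Each max node becomes the maximum of the derivatives of those inputs that attain its value at $\eta=0$. The output becomes $F-N$, and we add $N$. □

### 4.2 COUNTING THE ARCS INTO MAX NODES

The next proposition applies to any convex circuit.

**Proposition 5.** *Let $F$ be the maximum of a finite family of affine functions. Let $\Phi_0$ be affine, and let the family contain $\Phi_0+\Delta_e$ for each $e$ in a set $E$ with $|E|\ge2$. Suppose that:*

*(i) the linear parts of the $\Delta_e$ for any two or three distinct indices are linearly independent;*

*(ii) for all $e\ne f$ there is a point $q^*$ with $\Delta_e(q^*)=\Delta_f(q^*)=0$ at which every maximizing member of the family is one of*

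$$\Phi_0,\qquad\Phi_0+\Delta_e,\qquad\Phi_0+\Delta_f,\qquad\Phi_0+\Delta_e+\Delta_f .$$

*Then every convex circuit for $F$ has at least $|E|$ arcs into max nodes.*

*Proof.* Let $X_e$ be the convex set on which $F=\Phi_0+\Delta_e$. Near the point $q^*$ for $e$ and $f$, only the four listed functions can attain the maximum. So $X_e$ contains all nearby points with $\Delta_e\ge0\ge\Delta_f$. By (i), $X_e$ has nonempty interior. Moreover, $X_e\cap X_f$ contains a neighborhood of $q^*$ in the flat $\{\Delta_e=\Delta_f=0\}$.

Call $e$ *live* at a node $G$ if $G$ is affine on $X_e$, and let $G_e$ be that affine function. If distinct $e$ and $f$ are both live, then $G_e-G_f$ vanishes on the flat above. Hence there are unique numbers $\lambda_{ef}(G)$ and $\lambda_{fe}(G)$ with

$$G_e-G_f=\lambda_{ef}(G)\,\Delta_e-\lambda_{fe}(G)\,\Delta_f.\tag{6}$$

If a third index $f'$ is live, add (6) over the pairs $(e,f)$, $(f,f')$ and $(f',e)$. The left sides cancel, and (i) gives $\lambda_{ef}(G)=\lambda_{ef'}(G)$.

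Call $e$ *marked* at $G$ if $e$ is live and $\lambda_{ef}(G)\ne0$ for some other live $f$. We have just shown that this then holds for every other live $f$. At the output every $e$ is marked, since all the coefficients equal 1.

Fix $e$, and let $G$ be the first node in topological order at which $e$ is marked, with witness $f$. Suppose $G$ is a sum node, equal to an affine function plus $\sum_j\mu_jA_j$ with all $\mu_j>0$. A sum of convex functions is affine on a convex set only if each of them is. Thus $e$ and $f$ are live at each $A_j$, and $\lambda_{ef}(G)=\sum_j\mu_j\lambda_{ef}(A_j)$. Then $e$ is marked at some $A_j$, which contradicts the choice of $G$.

So $G$ is a max node. Choose an input $A$ that attains the maximum at an interior point of $X_e$. The convex function $A-G_e$ is nonpositive on $X_e$ and is zero at an interior point. It therefore vanishes on all of $X_e$. Charge $e$ to the arc from $A$ to $G$.

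Suppose another index $f'$ is charged to the same arc. Then $e$ and $f'$ are live at both nodes, with $A_e=G_e$ and $A_{f'}=G_{f'}$. Hence $\lambda_{ef'}(A)=\lambda_{ef'}(G)\ne0$, and $e$ is marked at $A$, again a contradiction. The $|E|$ charged arcs are therefore distinct. □

### 4.3 A FAMILY OF POLICIES

We now find a large set $E$ for the function (5). A *subcube* is a state of the core tests, viewed as a subset of $[c]^N$. Its *checksum* is the sum of its observed results modulo $c$. The following proposition will make stopping break even on two chosen subcubes and lose on all the others.

**Proposition 6.** *Let $\tau_1,\tau_2$ be subcubes, possibly equal, with the same checksum and with dimensions of the same parity. There is a function $\psi_{\tau_1,\tau_2}:[c]^N\to\mathbb R$ whose mean on each subcube $\tau$ is at least $\dim\tau$, with equality exactly when $\tau\in\{\tau_1,\tau_2\}$.*

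*Proof.* Let the dimensions be $k_1\le k_2$. Set $\psi=k_1$ on $\tau_1$. Outside $\tau_1\cup\tau_2$, make $\psi$ so large that only subcubes of the union need checking. Proper subcubes of $\tau_1$ satisfy the strict inequality, and this settles the case $\tau_1=\tau_2$.

Otherwise, set $\psi=H$ on $\tau_2\setminus\tau_1$, where $H$ is chosen to make the mean on $\tau_2$ equal to $k_2$. Then $H\ge k_2$, strictly if $k_1<k_2$ and the two subcubes meet.

Let $\tau$ be a proper subcube of $\tau_2$ that is not contained in $\tau_1$. The strict inequality is clear if $\dim\tau<k_1$ or if $\tau$ misses $\tau_1$. In the remaining case write $\dim\tau=k_1+u$ with $u\ge0$, and note that $H>k_2\ge k_1+u+1$. If $u=0$, the mean exceeds $k_1$ because $\tau$ has a point outside $\tau_1$. If $u\ge1$, at most a $2^{-u}$ fraction of $\tau$ lies in $\tau_1$, so the mean exceeds

$$k_1+(u+1)(1-2^{-u})\ge k_1+u .$$

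Finally, let $\tau\subseteq\tau_1\cup\tau_2$ be contained in neither. It is covered by two proper subcubes, so $c=2$ and they are its two children for some test $i$. Then $\tau_1$ and $\tau_2$ observe different results of $i$. They are disjoint, $H=k_2$, and the mean on $\tau$ is $(k_1+k_2)/2$.

Let $I_1,I_2$ be the sets of free tests of $\tau_1,\tau_2$. The free tests of $\tau$ lie in $(I_1\cap I_2)\cup\{i\}$. Since $\tau$ meets both subcubes, $i$ is the only test whose observed results conflict. Equal checksums now force $I_1\ne I_2$, and equal parity gives $|I_1\triangle I_2|\ge2$. Therefore

$$\dim\tau\le|I_1\cap I_2|+1\le(k_1+k_2)/2 .$$

Equality determines both the free tests and the observed results of $\tau$, so it holds for at most one $\tau$. That subcube observes every test in $I_1\triangle I_2$. Hence one of $\tau_1,\tau_2$ has a point outside $\tau$ as well as a point inside. Decrease $\psi$ slightly at the first point, and increase it equally at the second. This preserves the means on $\tau_1,\tau_2$ and all the strict inequalities, and makes the inequality for $\tau$ strict. □

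Let $\chi(x)=1$ if $\sum_jx_j\equiv0\pmod c$, and $\chi(x)=0$ otherwise. This function is not constant on any subcube of positive dimension. The tree $\pi_0$ orders every core test and chooses the label $\alpha_{\chi(x)}$.

Let $E$ be the set of pairs $e=(\rho,i)$ in which $\rho$ is a subcube of even dimension and checksum 0, and $i$ is free in $\rho$. The tree $\pi_e$ first orders the tests observed in $\rho$. If $x\notin\rho$, it finishes as $\pi_0$ does. If $x\in\rho$, it orders the switch. When $y\ne0$ it chooses the label $\omega$. When $y=0$ it orders test $i$ and chooses the label $x_i$. Put $\Phi_0=\Phi_{\pi_0}$ and $\Delta_e=\Phi_{\pi_e}-\Phi_0$.

**Proposition 7.** *These functions satisfy conditions (i) and (ii) of Proposition 5 for the family in (5).*

*Proof.* (i) We first show that the indicators of at most three distinct subcubes, with dimensions of the same parity, are independent. A dependence must involve all three, so it has the form $1_\tau=\mu'1_{\tau'}+\mu''1_{\tau''}$ with $\mu',\mu''>0$. A point in exactly one of $\tau',\tau''$ forces one coefficient to be 1. Hence $\tau$ is the disjoint union of $\tau'$ and $\tau''$. This requires $c=2$ and $\dim\tau=\dim\tau'+1$, contrary to the parity condition.

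Up to the factor $-c^{-N-1}$, the coefficient vector of $\Delta_{(\rho,i)}$ on the variables $q_\omega(\cdot,1)$ is $1_\rho$, and on the variables $q_0(\cdot,0)$ it is $1_{\rho^{i,0}}$. Consider a dependence among at most three linear parts, with all coefficients nonzero. By the first block of variables, every $\rho$ that occurs must occur at least twice. So all the pairs share one $\rho$. Their children $\rho^{i,0}$ are then distinct and of equal dimension, and the second block gives a contradiction.

(ii) Let $e=(\rho,i)$ and $f=(\rho',i')$, with children $\sigma_r=\rho^{i,r}$ and $\sigma'_r=(\rho')^{i',r}$. Both $\sigma_r$ and $\sigma'_r$ have odd dimension and checksum $r$. Using Proposition 6, set

$$
\begin{aligned}
q^*_{\alpha_j}(x,y)&=0&&\text{if }\chi(x)=j,\\
q^*_\omega(x,y)&=\psi_{\rho,\rho'}(x)-1&&\text{if }y\ne0,\\
q^*_r(x,0)&=\psi_{\sigma_r,\sigma'_r}(x)-1&&\text{for }r\in[c],
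\end{aligned}
$$

and set every other coordinate to a large constant.

Give a leaf with core subcube $\tau$ and label $z$ the *score* $\dim\tau$, minus 1 if the switch has been observed, minus the mean of $q^*_z$ on the leaf. Then $\Phi_\pi(q^*)$ is a positively weighted average of the scores of the leaves of $\pi$. If the constant is large enough, no score is positive, and the leaves with score zero are exactly these:

- a single point $x$, with the switch unobserved and label $\alpha_{\chi(x)}$;
- the subcube $\rho$ or $\rho'$, with a nonzero switch result and label $\omega$;
- the subcube $\sigma_r$ or $\sigma'_r$, with switch result 0 and label $r$.

The trees $\pi_0,\pi_e,\pi_f$ have only such leaves. Thus $\Delta_e(q^*)=\Delta_f(q^*)=0$, and every tree that is optimal at $q^*$ has only such leaves.

Consider a node of an optimal tree that orders the switch, and let $\tau$ be its core subcube. Each branch with $y\ne0$ partitions $\tau$ into members of $\{\rho,\rho'\}$. It cannot use two of them, since they would be the two children of $\tau$ for one test and would have different checksums. So each such branch is a single leaf, and by symmetry we may assume $\tau=\rho$.

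The branch $y=0$ partitions $\rho$ into some of the $\sigma_r$ and $\sigma'_r$, each labeled by its checksum. There are three cases.

- If $\dim\rho'\ge\dim\rho+2$, the $\sigma'_r$ are too large to be used. The parts are the $\sigma_r$.
- If $\dim\rho'\le\dim\rho-2$, the $\sigma'_r$ together are too small to cover any one $\sigma_r$. The parts are again the $\sigma_r$.
- If the dimensions are equal, the parts are $c$ disjoint children of $\rho$, so they all come from one test. If that test is $i$, they are the $\sigma_r$. Otherwise they are the $\sigma'_r$, and $\rho'=\rho$.

In every case, the labeled leaves below the node are those of $\pi_e$ on $\rho$ or those of $\pi_f$ on $\rho'$. Different nodes that order the switch have disjoint core subcubes, so each of these two patterns occurs at most once. All other leaves are leaves of $\pi_0$. Hence $\Phi_\pi-\Phi_0$ is one of $0$, $\Delta_e$, $\Delta_f$ and $\Delta_e+\Delta_f$. □

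### 4.4 THE COMPLEXITY OF MONOTONE DECISION CIRCUITS

To count $E$, choose the free test $i$ and reserve two other core tests. Assign the remaining $N-3$ tests arbitrarily. Set the first reserved test to $*$ or 0 so that the dimension is even. Give the second the result that makes the checksum 0. This shows that

$$|E|\ge N(c+1)^{N-3}.$$

With $N=n-c-4$, Propositions 4, 5 and 7 prove our second theorem.

**Theorem 2.** *Let $a,b,c\ge2$ and $n\ge c+7$. Every monotone decision circuit for the general test sequencing problem has at least*

$$(n-c-4)(c+1)^{n-c-7}$$

*arcs into max nodes, however many arithmetic nodes it has. For fixed $a,b,c$, the minimum size of such a circuit is therefore $\Theta(n(c+1)^{n-1})$.*

Max nodes with one input can be removed, and a max node with $j\ge2$ inputs makes $j-1\ge j/2$ comparisons. The same order of growth thus holds for comparisons alone. Table 2 compares the results.

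| Model | Required output | Complexity | Source |
|---|---|---|---|
| Decision circuit with recursive coalescence | whole policy | $O(n(c+1)^{n-1})$ | Liu and Shachter (2015) |
| Any monotone decision circuit | optimal value only | $\Omega(n(c+1)^{n-1})$ | Theorem 2 |
| Randomized word RAM, $w\ge n$ | whole policy and all values | $\tilde O(\sqrt n\,(c+1)^n)$ | Theorem 1 |
| Randomized word RAM, $w\ge n^2$ | whole policy and all values | $\tilde O((c+1)^n)$ | Theorem 1 |

Table 2: Complexity for fixed $a,b,c$. The last two rows assume $w\le n^{O(1)}$ and fixed-point inputs of $O(w)$ bits, and allow error probability $2^{-n}$.

## 5 CONCLUSIONS

The bound $n(c+1)^{n-1}$ is, up to a constant factor, the complexity of test sequencing for monotone decision circuits. The circuit of Liu and Shachter is optimal in that class, and their assumption that the whole policy space is examined is not needed there.

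A randomized word RAM with fixed-point inputs can do better while still solving every state. Each value is used by up to $n$ parent states, and most of those uses need only a short summary of it. Preparing the summaries once, and checking the resulting comparisons in groups, saves a power of $n$.

The improvement is asymptotic, and the batches in Section 3.3 are too large for practical use. We have not lowered the exponential base $c+1$. It remains open whether the factor $\sqrt n$ can be removed when $w=\Theta(n)$, and whether a similar saving is possible deterministically or for arbitrary real inputs.
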